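# On the number of pieces in the solution path of SLOPE and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many linear pieces the solution path of the SLOPE problem can have. We treat all norms that are linear once the signs and the ordering of the $n$ coefficients are fixed. This class also contains LASSO, OSCAR, the fused LASSO and the submodular sparsity-inducing norms. The general bound available so far was the number of sign and order patterns, which exceeds $n!$. We show that the worst case is governed by the bit length of the penalty. Over all real dictionaries and all such norms with integer values at most $U\ge n^3$ on $\{0,\pm1\}^n$, the largest number of pieces is $\min(n,\log U)^{\Theta(n)}$. In particular, SLOPE with the usual weights has at most $(\log n)^{O(n)}$ pieces, whereas weighted OSCAR can have $n^{\Omega(n)}$. The upper bound rests on safe rules that transfer active constraints between points of the path. We also prove that, after a Gaussian perturbation of the dictionary, the path has polynomial size and safe screening detects every zero of SLOPE at inverse-polynomial radius.

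## 1. Introduction

Sparse regression estimators depend on a regularization parameter whose proper value is rarely known beforehand. One therefore solves a whole family of problems, either by following the minimizer exactly or by moving along a grid and using each solution to screen variables for the next. Both approaches are sensitive to how often the structure of the minimizer changes. For LASSO this question is well understood. Mairal and Yu [13] proved that the path has exactly $(3^n+1)/2$ linear pieces in the worst case, so it can visit half of all sign vectors. Li and Singer [12] showed that it has polynomial size when the dictionary is randomly perturbed; see [19] for a bound in expectation.

We ask the same questions for
$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-Ax\|_2^2+\lambda\, r(x),\qquad \lambda>0, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$ and $r$ is not separable. Our leading example is the SLOPE norm [5]
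$$r(x)=\sum_{k=1}^n\gamma_k|x|_{[k]},\qquad \gamma_1\ge\dots\ge\gamma_n\ge0,\quad\gamma_1>0. \tag{1.2}$$

The *pattern* of $x$ consists of the signs of its entries and the ordering, with ties, of their magnitudes. We call $r$ a *pattern norm* if it is a norm that is linear on each cone of vectors sharing a pattern. Besides (1.2), examples include OSCAR [6], the fused LASSO on any graph, sums of $\ell_\infty$ norms over overlapping groups, and the submodular norms of Bach [3].

Exact path algorithms were proposed for SLOPE in [15, 8] and for the fused LASSO in [20]. They take at least one step per piece. To our knowledge, the only general bound on the number of pieces in terms of $n$ was the number of patterns. For strictly decreasing weights, each pattern corresponds to its own face of the dual ball [18], and there are more than $n!$ of them. The case of LASSO suggests that a well-chosen dictionary could make the path visit a sizable part of these faces.

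In this paper, we show that this is impossible, and we determine the correct order of growth for the class of pattern norms. A penalty of bit length $b\ge\log n$ allows at most $b^{O(n)}$ pieces, whatever the real data $A$ and $y$ (Theorem 4.3). This is optimal up to the constant in the exponent, until the trivial bound $n^{O(n)}$ takes over (Theorem 4.4). We also prove polynomial bounds for randomly perturbed dictionaries (Theorem 5.1 and Corollary 5.2).

Our starting point is safe screening [9, 14], which Elvira and Herzet [10] extended to SLOPE. Their rules turn an approximate location of the dual solution into exact information on the primal one. We use this principle as a counting device. We also give a guarantee for their test, which in their experiments detects all zeros once the safe sphere is small enough: for perturbed dictionaries, an inverse-polynomial relative radius suffices (Theorem 5.3).

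Section 2 fixes the notations and Section 3 reviews solution paths. Section 4 contains the worst-case results and Section 5 deals with perturbed dictionaries. The proofs are gathered in Appendices A to C.

## 2. Notations

We write $a_j$ for the $j$th column of $A$, and $A_{\setminus j}$ for the matrix of the other columns. The $k$th largest magnitude in $x$ is $|x|_{[k]}$. The canonical vectors are $e_j$, the indicator vector of a set $S$ is $\mathbf 1_S$, and $z(S)=\sum_{j\in S}z_j$. A *level set* of $x$ is a set $\{j:x_j>\theta\}$. A *sign vector* is an element $\pi$ of $\{0,\pm1\}^n$. We assume $n\ge2$, and all implied constants are absolute.

## 3. Solution paths: main concepts

Every pattern cone is generated by sign vectors. The dual unit ball of a pattern norm is therefore the polytope
$$P=\{z:\ \langle\pi,z\rangle\le r(\pi)\text{ for all sign vectors }\pi\}.$$
It is convenient to use the parameter $\tau=1/\lambda$. The vector $\lambda x$ minimizes (1.1) if and only if
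$$z=A^{\mathsf T}(\tau y-Ax)\in P\qquad\text{and}\qquad\langle z,x\rangle=r(x). \tag{3.1}$$
In that case $v(\tau)=\tau y-Ax$ is the Euclidean projection of $\tau y$ onto $\{v:A^{\mathsf T}v\in P\}$. Hence $v(\tau)$ and $z(\tau)=A^{\mathsf T}v(\tau)$ are unique and continuous.

For a face $G$ of $P$, the pairs $(\tau,x)$ satisfying (3.1) with $z$ in the relative interior of $G$ form a convex set. The corresponding values of $\tau$ thus form an interval on which $v$ is affine.

We call the maximal intervals on which $v$ is affine the *pieces* of the path, and their common endpoints the *breakpoints*. The number of pieces is denoted by $N(A,y,r)$. When the minimizers of (1.1) are unique, it is the number of linear pieces of the primal path. Each face of $P$ is exposed by some pattern, so
$$N(A,y,r)\le(2n+1)^n. \tag{3.2}$$

We shall also use a sequential safe sphere of the type introduced in [21]. For $c>0$, the point $v(\tau)$ is the projection of $c\tau y+(1-c)v(\tau)$. Projections are nonexpansive, whence
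$$\|v(c\tau)-v(\tau)\|_2\le|c-1|\,\|v(\tau)\|_2. \tag{3.3}$$
This holds for the projection of a ray onto any closed convex set.

## 4. Worst-case complexity of the path

We state our assumptions in Section 4.1 and derive two safe rules in Section 4.2. The bounds on the path follow in Section 4.3.

### 4.1. Working hypotheses

Rescaling $r$ does not change $N(A,y,r)$. Unless otherwise stated, we assume
$$\max_\pi r(\pi)=1, \tag{4.1}$$
so that $\|z\|_1\le1$ on $P$. For $\delta\in(0,1]$, we say that $r$ is *$\delta$-separated* if
$$r(\pi)+r(\pi')-r(\pi+\pi')\in\{0\}\cup[\delta,\infty) \tag{4.2}$$
for all sign vectors such that $\pi_j\pi'_j\ge0$ for every $j$.

A norm with integer values at most $U$ on sign vectors becomes $1/U$-separated after normalization. For SLOPE, the left-hand side of (4.2) is a nonnegative integer combination of the gaps $\gamma_k-\gamma_{k+1}$. We may thus take $\delta$ to be the smallest nonzero gap divided by $\sum_k\gamma_k$. This gives $\delta\ge n^{-O(1)}$ for the Benjamini–Hochberg weights at a fixed level, for $\gamma_k=\sqrt{\log(2n/k)}$, and for the OSCAR sequences used in [10].

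No assumption is made on $m$, $A$ or $y$ in this section.

### 4.2. Safe rules along the path

A *solution* is a triple $t=(\tau_t,x_t,z_t)$ satisfying (3.1). We consider solutions whose vectors $x_t$ have the same signs. After changing the signs of some coordinates, we may assume that each $x_t$ is positive on a common support $J$. We restrict all vectors to $J$.

For $S\subseteq J$, define
$$F(S)=r(\mathbf 1_S),\qquad g_t(S)=F(S)-z_t(S)\ge0.$$
We say that $S$ is *tight* for $t$ if $g_t(S)=0$. Since $r(\mathbf 1_S+\mathbf 1_T)=F(S\cup T)+F(S\cap T)$, hypothesis (4.2) gives
$$D(S,T):=g_t(S)+g_t(T)-g_t(S\cup T)-g_t(S\cap T)\in\{0\}\cup[\delta,\infty), \tag{4.3}$$
and $D(S,T)$ does not depend on $t$. In particular, tight sets are closed under union and intersection. By (3.1), they include $\emptyset$, $J$ and all level sets of $x_t$.

A small slack need not be zero. Our first result shows that $O(n)$ bits of information remove this ambiguity for all sets at once.

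**Lemma 4.1.** *Let $r$ be $\delta$-separated and $\delta_0=\delta/(3n^2)$. Every solution $t$ has a* signature *$f\in\mathbb Z^J$, with $\|f\|_1\le2n$, such that whenever $g_t(S)<\delta_0$ we have $f(S)\ge0$, with equality if and only if $g_t(S)=0$.*

The proof is given in Appendix B.1. The signature is a degree vector, akin to those used by Postnikov [16] for root polytopes. For two solutions $s,t$ with the same signature, we obtain the safe rule
$$g_s(S)=0\ \text{ and }\ g_t(S)<\delta_0\quad\Longrightarrow\quad g_t(S)=0. \tag{4.4}$$

Our second result provides the regions on which (4.4) will be applied. Let $\mathcal T$ be a finite family of solutions, and let $\emptyset=H_0\subset\dots\subset H_q=J$ be a chain of sets that are tight for all of them. The differences $H_i\setminus H_{i-1}$ are called *blocks*. Let $\tilde x_t$ be obtained from $x_t$ by subtracting, on each block, its minimum over that block. Set
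$$X_t=\|\tilde x_t\|_\infty,\qquad \hat x_t=\tilde x_t/X_t\in[0,1]^J.$$

**Lemma 4.2.** *Assume that $X_t>0$ for all $t\in\mathcal T$, and let $\eta\in(0,1)$. Then $\mathcal T$ can be partitioned into $(n/\eta)^{O(1)}$ classes such that, for every class $\mathcal C$,*
$$|\langle\hat x_s,z_t-z_{t'}\rangle|\le\eta$$
*for all $t,t'\in\mathcal C$ and all $s\in\mathcal T$ with $X_s\ge\min_{t''\in\mathcal C}X_{t''}$.*

The proof is given in Appendix B.2. Two features matter. The number of classes is polynomial, whereas a covering of $P$ at the same precision would be exponential. Moreover, $s$ need not belong to $\mathcal C$.

### 4.3. Upper and lower bounds

Our main result is the following.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, for every $\delta$-separated pattern norm $r$ and all $A$ and $y$,*
$$N(A,y,r)\le\big(C_0\log^{13}(n/\delta)\big)^n.$$

The proof is given in Appendix B.3, and we describe its idea here. Lemmas 4.1 and 4.2 show that $O(\log(n/\delta))$ bits of information about a solution certify one more tight set. Repeating this $n$ times does not improve on (3.2).

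The gain comes from the alternatives that are *not* selected. Suppose that the next tight set is small and hard to predict. It then has many competitors on nearly disjoint supports, and by Lemma 4.2 they give linear equations that $z$ must nearly satisfy from then on. One of these equations is likely to involve only a small random sample of the coordinates, and such a sample cannot carry many independent equations. This last step adapts the argument of Katz and Trevisan [11] for locally decodable codes. It is combined with the usual reduction to spread families, as in [1].

The dependence on $\log(1/\delta)$ cannot be removed. Consider the weighted OSCAR norm, which we do not normalize:
$$r_w(x)=\sum_{i,j=1}^n w_iw_j\max(|x_i|,|x_j|),\qquad w\in\{1,2,\dots\}^n. \tag{4.5}$$

**Theorem 4.4.** *Let $1\le k\le(n-1)/2$. There exist integer weights $w_j\le(100k)^{2k}$, an invertible matrix $A$ and a vector $y$ such that*
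$$N(A,y,r_w)\ge(k!)^{\lfloor(n-1)/(2k)\rfloor}.$$
*For every SLOPE norm with strictly decreasing weights, there exist $A$ and $y$ with $N(A,y,r)\ge2^{\lfloor(n-1)/2\rfloor}$.*

The construction, given in Appendix B.4, is in the spirit of deformed products [2, 13]. Together, the two theorems determine the worst case.

**Corollary 4.5.** *Let $n$ be large enough and $U\ge n^3$. Over all $A$, $y$ and all pattern norms with integer values at most $U$ on sign vectors,*
$$\max N(A,y,r)=\min(n,\log U)^{\Theta(n)}.$$

Indeed, the upper bound follows from Theorem 4.3 and (3.2). For the lower bound, take the largest $k\le n/4$ with $(100k)^{4k}\le U^{1/3}$. Then $r_w(\pi)\le n^2(100k)^{4k}\le U$ and $\log k=\Theta(\log\min(n,\log U))$.

Polynomially bounded penalties therefore have worst-case complexity $(\log n)^{\Theta(n)}$. This exceeds every exponential, but is only a fraction $n^{-(1-o(1))n}$ of the number of patterns.

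## 5. Randomly perturbed dictionaries

We now fix $y\ne0$ and let
$$A=\bar A+\sigma\Omega, \tag{5.1}$$
where the columns of $\bar A$ have norm at most $1$ and $\Omega$ has independent standard Gaussian entries. Hypothesis (4.2) is no longer needed.

### 5.1. Size of the path

**Theorem 5.1.** *For every pattern norm and all $0<\lambda_1<\lambda_2$, the expected number of breakpoints with $\lambda\in(\lambda_1,\lambda_2)$ is*
$$O\big((1+\sigma^{-1})\,n^2\log n\,\log(\lambda_2/\lambda_1)\big).$$

The bound depends neither on $m$ nor on the values of the penalty. Its proof, in Appendix C.1, conditions on all but one direction of the perturbation, as is customary in smoothed analysis [4]. The result extends to the whole path.

**Corollary 5.2.** *Let $\varphi=\min_{\pi\ne0}r(\pi)$, which is at least $1/n$ for SLOPE, and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,*
$$N(A,y,r)=O\Big(\frac{1+\sigma^{-1}}{\varepsilon}\,n^3\log^2\frac{mn(1+\sigma^{-1})}{\varepsilon\varphi}\Big).$$

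The proof is given in Appendix C.2.

### 5.2. Performance of safe screening

Let $r$ be a SLOPE norm and fix $\lambda$. Let $u^\star=\lambda v(1/\lambda)$ be the dual solution and $\alpha=\max_j\|a_j\|_2$. Suppose that $\|u^\star-c\|_2\le R$. One of the tests of Elvira and Herzet [10, Theorem 4.3], written for atoms of norm at most $\alpha$, declares the $\ell$th coefficient to be zero when
$$|a_\ell^{\mathsf T}c|+\sum_{k=1}^{q-1}|A_{\setminus\ell}^{\mathsf T}c|_{[k]}<\lambda\sum_{k=1}^q\gamma_k-q\alpha R\qquad\text{for }q=1,\dots,n. \tag{5.2}$$

**Theorem 5.3.** *With probability at least $1-\varepsilon$, test (5.2) detects every zero of every minimizer, for every safe sphere of radius*
$$R<\frac{\varepsilon\sigma\|u^\star\|_2}{2\alpha n^2}.$$

The proof is given in Appendix C.3. The GAP sphere [14] has radius $\sqrt{2\,\mathrm{gap}}$, so the theorem gives an explicit duality gap below which screening is complete.

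## 6. Conclusions

We determined the worst-case number of pieces of the solution path over pattern norms of a given bit length, up to the constant in the exponent. We also showed that Gaussian perturbations make the path polynomial and make safe screening complete at inverse-polynomial radius.

Our worst-case bounds match for the class of pattern norms, and already for weighted OSCAR. They do not match for the norm (1.2) alone. With the usual weights, its worst case lies between $2^{\Omega(n)}$ and $(\log n)^{O(n)}$, and we leave this gap open. Theorem 4.3 also gives no improvement on (3.2) for weights with exponentially small nonzero gaps. Finally, it is an asymptotic statement, and we have not optimized the exponent $13$.

## Appendix A. Miscellaneous results

The first lemma is a standard determinant argument; see, e.g., [7].

**Lemma A.1.** *Let $\epsilon\in(0,1]$, $w_1,\dots,w_h\in[-1,1]^d$ and $G_i=\epsilon^2I+\sum_{l<i}w_lw_l^{\mathsf T}$. If $w_i^{\mathsf T}G_i^{-1}w_i\ge1/5$ for all $i$, then $h=O(d\log(2d/\epsilon))$.*

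*Proof.* Each update multiplies the determinant by at least $6/5$. Bounding the final determinant through the trace gives $(6/5)^h\le(1+h/\epsilon^2)^d$. ∎

The second lemma places prescribed points on a path.

**Lemma A.2.** *Consider $K$ pairs $(x^k,z^k)$ of vectors of $\mathbb R^{n-1}$, with the $z^k$ distinct, and let $z_0\neq0$. Assume that, for all large $x_0$, the pattern norm $r$ is differentiable at $(x_0,x^k)$ with gradient $(z_0,z^k)$. Assume also that, for some symmetric $W\succ0$, all points $x^k+Wz^k$ lie on one line. Then $N(A,y,r)\ge K$ for some $y$ and some invertible $A$.*

*Proof.* Write $x^k+Wz^k=p+\tau_kq$, choosing $p$ so that all $\tau_k>0$. For $\omega$ large enough,
$$\hat W=\begin{pmatrix}\omega&-p^{\mathsf T}/z_0\\-p/z_0&W\end{pmatrix}\succ0.$$
Set $x_0^k=\tau_kq_0-\omega z_0+p^{\mathsf T}z^k/z_0$, which is large when $q_0$ is. Then
$$(x_0^k,x^k)+\hat W(z_0,z^k)=\tau_k(q_0,q).$$
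With $A=\hat W^{-1/2}$ and $y=A(q_0,q)$, this is condition (3.1). The norm $r$ is linear near $(x_0^k,x^k)$, so $z(\tau)=(z_0,z^k)$ for all $\tau$ near $\tau_k$. These constants are distinct, hence belong to distinct pieces. ∎

Let $\mathcal D$ be the set of the $2n^2$ vectors $\pm e_i$ and $\pm e_i\pm e_j$, $i\neq j$.

**Lemma A.3.** *Let $L$ be the linear space parallel to a face of $P$. For every sign vector $\pi$ and every $\zeta\in L$,*
$$|\langle\pi,\zeta\rangle|\le\sum_{d\in\mathcal D\cap L:\ \langle\pi,d\rangle\ge1}|\langle d,\zeta\rangle|.$$

*Proof.* The normal cone of the face is a finite union of pattern cones, so $L^\perp$ is the span of one of them. Let $B_0$ be the zero set of that pattern. Up to changes of signs, $L$ is defined by the equations $\zeta(B)=0$, one for each cluster $B$ of equal nonzero magnitudes.

The contribution of $B_0$ to $\langle\pi,\zeta\rangle$ is bounded by the terms $d=\pi_je_j$. The contribution of a cluster $B$ equals
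$$\sum_{i,j\in B:\ \pi_i>\pi_j}\frac{\pi_i-\pi_j}{|B|}\,(\zeta_i-\zeta_j),$$
where each coefficient lies in $[0,1]$. It is bounded by the terms $d=e_i-e_j$. ∎

## Appendix B. Proofs related to the worst case

### B.1. Proof of Lemma 4.1

Write $g=g_t$. Let $\Lambda$ be the lattice generated by the sets with $g(S)<\delta_0$. Write $i\succeq j$ if every member of $\Lambda$ containing $j$ contains $i$. Then $\Lambda$ consists exactly of the sets that are closed upwards for $\succeq$.

The smallest member containing a given $j$ is an intersection of at most $n$ generators, and every member is a union of at most $n$ such sets. By (4.3) and $g\ge0$, it follows that $g\le n^2\delta_0=\delta/3$ on $\Lambda$. Hence $D(S,T)<\delta$, and so $D(S,T)=0$, for all $S,T\in\Lambda$.

Thus $g$ is modular on $\Lambda$, with $g(\emptyset)=g(J)=0$. There is consequently a vector $h$ such that $g(S)=h(S)$ on $\Lambda$.

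Suppose that a vector $\xi$ satisfies $\xi_i\ge\xi_j$ whenever $i\succeq j$. Its level sets belong to $\Lambda$, so $\langle h,\xi\rangle\ge0$. By the theorems of Farkas and Carathéodory, $h$ is a combination, with positive coefficients, of at most $n$ vectors $e_i-e_j$ with $i\succeq j$.

Let $f$ be the plain sum of these vectors. Each of them has a nonnegative inner product with $\mathbf 1_S$ for $S\in\Lambda$. Therefore $f(S)\ge0$, with equality if and only if $h(S)=0$. ∎

### B.2. Proof of Lemma 4.2

**A monotonicity property.** Let $\chi_t=\langle y,Ax_t\rangle$. Denote by $\Delta$ and $\Delta'$ the differences associated with two pairs of solutions. From (3.1),
$$\langle\Delta x,\Delta'z\rangle=\Delta\chi\,\Delta'\tau-\langle A\Delta x,A\Delta'x\rangle. \tag{B.1}$$
Monotonicity of $\partial r$ gives $\langle\Delta x,\Delta z\rangle\ge0$, that is, $\|A\Delta x\|_2^2\le\Delta\chi\,\Delta\tau$. In particular, $\Delta\tau\ge0$ implies $\Delta\chi\ge0$.

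If $\Delta\tau\ge0$ and $\Delta'\tau\ge0$, the Cauchy–Schwarz inequality then yields
$$\langle\Delta x,\Delta'z\rangle+\langle\Delta'x,\Delta z\rangle\ge\Big(\sqrt{\Delta\chi\,\Delta'\tau}-\sqrt{\Delta'\chi\,\Delta\tau}\Big)^2\ge0. \tag{B.2}$$

Let $o\in\mathcal T$ minimize $X_o$, and put
$$\phi_s(t)=\frac{\langle x_s-x_o,z_t-z_o\rangle}{X_s},\qquad\psi_s(t)=\frac{\langle x_t-x_o,z_s-z_o\rangle}{X_s}.$$
By (B.2), $(\phi_s+\psi_s)(t)$ is a monotone function of $\tau_t$. By (B.1), $(\phi_s-\psi_s)(t)$ is an affine function of $(\tau_t,\chi_t)$.

Differences of dual vectors sum to zero on each block, so $x$ may be replaced by $\tilde x$ in both definitions. Consequently $|(\phi_s\pm\psi_s)(t)|\le4$ whenever $X_t\le X_s$.

**Anchors.** Fix $\epsilon\in(0,1)$ and start from $G=\epsilon^2I$. Scan $\mathcal T$ by decreasing value of $X_s$. Whenever $\hat x_s^{\mathsf T}G^{-1}\hat x_s>1$, call $s$ an *anchor* and add $\hat x_s\hat x_s^{\mathsf T}$ to $G$. By Lemma A.1, there are $K=O(n\log(2n/\epsilon))$ anchors. For every $s\in\mathcal T$ and every vector $\zeta$, Cauchy–Schwarz gives
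$$\langle\hat x_s,\zeta\rangle^2\le\epsilon^2\|\zeta\|_2^2+\sum_{a\text{ anchor}:\ X_a\ge X_s}\langle\hat x_a,\zeta\rangle^2. \tag{B.3}$$

**Classes.** Classify each $t$ according to:

- the integer $\lfloor\langle\hat x_o,z_t\rangle/\epsilon\rfloor$;
- the signs of $(\phi_a\pm\psi_a)(t)-c$, for all anchors $a$ and all multiples $c$ of $\epsilon$ in $[-5,5]$.

The second item locates $\tau_t$ among $O(K/\epsilon)$ intervals, and $(\tau_t,\chi_t)$ in an arrangement of $O(K/\epsilon)$ lines. There are thus $O(K^3/\epsilon^4)$ classes.

Let $\mathcal C$ be a class and let $a$ be an anchor with $X_a\ge\min_{\mathcal C}X$. At one member of $\mathcal C$, both $\phi_a\pm\psi_a$ lie in $[-4,4]$. Hence both vary by at most $\epsilon$ on $\mathcal C$, and so does $\phi_a$. Up to a constant,
$$\langle\hat x_a,z_t\rangle=\phi_a(t)+(X_o/X_a)\langle\hat x_o,z_t\rangle,$$
so this quantity varies by at most $2\epsilon$ on $\mathcal C$.

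Now (B.3) gives $|\langle\hat x_s,z_t-z_{t'}\rangle|\le2\epsilon\sqrt{K+1}$ for all $s,t,t'$ as in the statement. This is at most $\eta$ when $\epsilon$ is a large enough constant power of $\eta/n$. ∎

### B.3. Proof of Theorem 4.3

Set
$$b=\lceil\log_2(n/\delta)\rceil,\qquad\kappa=8b^6,\qquad\eta=\frac{\delta_0}{4n^3}.$$
Choose one solution in the interior of each piece. There are $3^n$ sign vectors and at most $2^n\binom{3n}{n}\le16^n$ signatures. At the price of a factor $48^n$, we keep a family $\mathcal T$ in which both are constant.

We repeatedly shrink $\mathcal T$ until one solution remains, and we bound the total factor lost. Throughout, we maintain a chain of sets tight for all members of $\mathcal T$. It starts as $\{\emptyset,J\}$ and only grows.

**Terminology.** Let $B=H'\setminus H$ be a block, where $H\subset H'$ are consecutive in the chain. It is *small* if $|B|\le2b$ and *large* otherwise.

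A *cut* of $t$ in $B$ is a nonempty proper subset $Y$ of $B$ that is a level set of the restriction of $x_t$ to $B$. The set $H\cup Y$ is then tight for $t$. *Adding* the cut means inserting $H\cup Y$ into the chain. We can write
$$\hat x_t=\sum_Y\nu_t(Y)\mathbf 1_Y,$$
where the sum runs over the at most $n$ cuts of $t$. The coefficients are positive and sum to at most $1$ in each block. A cut with the largest coefficient is designated as the *main* cut; its coefficient is at least $1/n$.

A cut is *heavy* if $\nu_t(Y)\ge\eta$. Its *sides* are $Y$ and $B\setminus Y$. A coordinate of a large block is:

- *high* for $t$ if it lies in a heavy cut $Y$ with $|Y|\le b$;
- *low* for $t$ if it lies in $B\setminus Y$ for a heavy cut $Y$ with $|B\setminus Y|\le b$;
- *marked* if it is high for all $t\in\mathcal T$, or low for all $t\in\mathcal T$.

No coordinate is both high and low for $t$, because the cuts in a block are nested and $|B|>2b$. Finally, $t$ is *narrow* if it has at most $b$ heavy cuts and each of them has a side of size at most $b$.

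A marked coordinate stays marked as long as its block is large. Indeed, refining the chain does not increase $X_t$. Suppose that $j\in Y$, where $Y$ is heavy and $|Y|\le b$, and that the new block $B'$ of $j$ is large. Then $Y\cap B'$ is a cut, and the jump of $x_t$ across it is at least the jump across $Y$. It is therefore heavy. Low coordinates are treated in the same way.

**The rules.** At each stage we apply the first applicable rule below.

*(a) If some solution has no cut, delete it.*

There is at most one such solution. If $x_s$ and $x_t$ were both constant on blocks, we would have $\langle x_s,z_t\rangle=r(x_s)$ and $\langle x_t,z_s\rangle=r(x_t)$. All convex combinations of $s$ and $t$ would satisfy (3.1), so $s$ and $t$ would lie on the same piece. The rule is thus used at most once for each state of the chain. Its total loss is at most $2^n$.

*(b) If some solution has a cut in a small block $B$, keep the solutions that order the entries of $B$ in the most frequent way, ties included. Add their cuts in $B$.*

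The loss is at most $(2b)^{|B|}$, and no cut ever appears inside $B$ again. The total loss is at most $(2b)^n$.

*(c) Let $C$ be a nonempty subset of a large block $H'\setminus H$, with $|C|\le b$. If $H\cup C$ or $H'\setminus C$ is tight for a fraction at least $\kappa^{-|C|}$ of $\mathcal T$, keep these solutions and insert that set into the chain.*

The coordinates of $C$ lie in small blocks from then on. The total loss is at most $\kappa^n$.

*(d) Let $C$ be a nonempty set of unmarked coordinates of large blocks, each with a prescribed status, high or low. If a fraction at least $\kappa^{-|C|}$ of $\mathcal T$ has all these statuses, keep these solutions.*

The coordinates of $C$ become marked. The total loss is at most $\kappa^n$.

The last two rules use the classes of Lemma 4.2 with precision $\eta\delta_0/2$. If $s$ and $t$ belong to the same class, then
$$\sum_Y\nu_s(Y)\,g_t(H\cup Y)=\langle\hat x_s,z_s-z_t\rangle\le\eta\delta_0/2,$$
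where $H$ depends on the block of $Y$. By (4.4), $H\cup Y$ is tight for $t$ whenever $Y$ is a heavy cut of $s$. After restricting to a subset of one class, we may therefore add all the heavy cuts of any one of its members.

*(e) If at least half of the solutions are not narrow, keep the largest set of non-narrow solutions lying in one class. Add the heavy cuts of one of them.*

Either more than $b$ sets enter the chain, or a block is split into two parts of size greater than $b$. In the second case, $\sum_B\max(|B|/b-1,0)$ decreases by at least $1$, and this sum never increases. The rule is thus used at most $2n/b$ times. Each use loses a factor $2^{O(b)}$, so the total loss is $2^{O(n)}$.

It remains to treat the case where more than half of the solutions are narrow. The set $M$ of marked coordinates then has at most $b^2$ elements.

For a narrow solution $s$, let $Q$ be the side of its main cut $Y$ that has size at most $b$, and let $C=Q\cap M$. Call $s$ *bad* if $C\ne\emptyset$ and the following set is tight for $s$: $H\cup C$ if $Q=Y$, and $H'\setminus C$ otherwise. The set $C$ determines both the block and the side. Since (c) does not apply, the fraction of bad solutions is at most
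$$\sum_{\emptyset\ne C\subseteq M}\kappa^{-|C|}\le(1+1/\kappa)^{b^2}-1\le\tfrac14.$$
Split the remaining narrow solutions at the median of $X_s$ into an upper half $\mathcal S$ and a lower half $\mathcal S'$. Both halves contain the median, so each has at least $|\mathcal T|/8$ members.

*(f) Keep a largest subset of $\mathcal S'$ that lies in one class and on which each coordinate $z_j$, $j\in M$, varies by at most $\eta$. Add the heavy cuts of one of its members.*

Each use of (f) loses a factor $2^{O(b^3)}$ and enlarges the chain. The number $h$ of its uses is therefore at most $n$. We shall prove that
$$h=O(n/b^3). \tag{B.4}$$
The overall loss is then $2^{O(n)}(2b)^n\kappa^{2n}=(O(b^{13}))^n$, which proves the theorem.

**Equations produced by rule (f).** Consider one use of (f), and let $s\in\mathcal S$. For each heavy cut $Y$ of $s$, let $Q_Y$ be its side of size at most $b$. Define
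$$w_s=\sum_{Y\text{ heavy}}\pm\,\nu_s(Y)\,\mathbf 1_{Q_Y\setminus M},\qquad W_s=\bigcup_{Y\text{ heavy}}Q_Y\setminus M,$$
with the sign $+$ if $Q_Y=Y$ and $-$ otherwise. Then $w_s\in[-1,1]^J$ is supported on $W_s$, and $|W_s|\le b^2$.

Modulo vectors constant on blocks, $\hat x_s-w_s$ is the contribution of the non-heavy cuts plus a vector with entries in $[-1,1]$ supported on $M$. Lemma 4.2 applies because $s$ is in the upper half. Hence, for all $t,t'$ kept by the rule,
$$|\langle w_s,z_t-z_{t'}\rangle|\le\eta\delta_0/2+2n\eta+n\eta\le\delta_0/n^2. \tag{B.5}$$

We claim that this equation is new, in the sense that some $t$ present before the rule satisfies
$$\langle w_s,z_s-z_t\rangle\ge\delta_0/n. \tag{B.6}$$
Choose $t$ such that no coordinate of $W_s$ is high or low for $t$, and such that $H\cup Y$ is not tight for $t$ when $Y$ is the main cut of $s$. Since neither (c) nor (d) applies, these requirements exclude a fraction at most $(2b^2+1)/\kappa<1$ of $\mathcal T$.

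Let $Y$ be a heavy cut of $s$. Put $S=H\cup Y$ and $C=Q_Y\cap M$. Its contribution to (B.6) is $\nu_s(Y)\beta_Y$, where
$$\beta_Y=\pm(z_s-z_t)(Q_Y\setminus M).$$
It suffices to show that $\beta_Y\ge0$, and that $\beta_Y\ge\delta_0$ for the main cut. There are three cases.

1. *$C=\emptyset$.* Then $\beta_Y=g_t(S)\ge0$. For the main cut this is nonzero, hence at least $\delta_0$ by (4.4).

2. *$C\ne\emptyset$ and $Q_Y=Y$.* The coordinates of the block that are high for $t$ form a cut $Y'$ of $t$, and $Y\cap Y'=C$. The set $T=H\cup Y'$ is tight for $t$. Since $Y\setminus M=S\setminus T$,
$$\beta_Y=D(S,T)+g_s(S\cap T)+g_t(S\cup T)\ge0.$$
Suppose that $\beta_Y<\delta_0$. By Lemma 4.1, $f(S\cap T)$ and $f(S\cup T)$ are nonnegative. Their sum is $f(S)+f(T)=0$, so both vanish. Thus $S\cap T=H\cup C$ is tight for $s$. For the main cut this is impossible, since $s$ is not bad.

3. *$C\ne\emptyset$ and $Q_Y=B\setminus Y$.* Let $T$ be $H'$ deprived of the coordinates of the block that are low for $t$. Then $T$ is tight for $t$, $S\cup T=H'\setminus C$ and $Q_Y\setminus M=T\setminus S$. Therefore
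$$\beta_Y=D(S,T)+g_t(S\cap T)+g_s(S\cup T)\ge0,$$
and we conclude as in case 2.

This proves (B.6).

**Sampling.** The whole sequence of rules has now been fixed. Let $\mathcal R$ contain each coordinate independently with probability $p=b^{-4}$. Call a use of (f) *successful* if $W_s\subseteq\mathcal R$ for some $s\in\mathcal S$.

Since (d) does not apply, any set $C$ is contained in $W_s$ for a fraction at most $8(2/\kappa)^{|C|}$ of $\mathcal S$. The random variable
$$Z=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}p^{-|W_s|}\,\mathbf 1[W_s\subseteq\mathcal R]$$
has mean $1$, and
$$\mathbb EZ^2=\frac1{|\mathcal S|^2}\sum_{s,s'\in\mathcal S}p^{-|W_s\cap W_{s'}|}\le\max_{s\in\mathcal S}\sum_{C\subseteq W_s}8\Big(\frac2{\kappa p}\Big)^{|C|}\le8\Big(1+\frac1{4b^2}\Big)^{b^2}\le11.$$
Each use is therefore successful with probability at least $1/11$.

Now fix $\mathcal R$ and list the successful uses in order. For the $i$th one, choose $s$ with $W_s\subseteq\mathcal R$ and $t$ as in (B.6). Let $w_i$ and $\zeta_i$ be the restrictions of $w_s$ and $z_s-z_t$ to $\mathcal R$. With $\epsilon=\delta_0/n$, we have
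$$\|\zeta_i\|_2\le2,\qquad\langle w_i,\zeta_i\rangle\ge\epsilon,\qquad|\langle w_l,\zeta_i\rangle|\le\epsilon/n\quad(l<i).$$
The last inequality follows from (B.5), since the families are nested.

In the notation of Lemma A.1, $\zeta_i^{\mathsf T}G_i\zeta_i\le5\epsilon^2$. Cauchy–Schwarz then gives $w_i^{\mathsf T}G_i^{-1}w_i\ge1/5$. There are thus $O(b|\mathcal R|)$ successful uses. Taking expectations yields $h/11=O(bpn)$, which is (B.4). ∎

### B.4. Proof of Theorem 4.4

Let $K=100k$. Form $\lfloor(n-1)/(2k)\rfloor$ groups of $2k$ coordinates. Each group has $k$ *pegs* of weight $K^{2k}$ and $k$ *cursors* of weights $K^{2(k-1)},\dots,K^2,1$. The remaining coordinates have weight $1$. One of them is the extra coordinate of Lemma A.2, and the others are pegs placed at distinct values above all the groups.

Number the cursors $1,\dots,q$, group after group and by decreasing weight within each group.

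**The points.** Group $\ell=1,2,\dots$ has the length unit $K^{-2k\ell}$. Its pegs are placed at $\ell+K^{-2k\ell}(j-\frac12)$ for $j=1,\dots,k$.

Choose integers $a_i$ that form a permutation of $1,\dots,k$ on the cursors of each group. A cursor $i$ of group $\ell$ is placed at
$$x_i=\ell+\mu_i\xi_i,\qquad\mu_i=K^{-2k\ell},\qquad|\xi_i-a_i|\le\tfrac13.$$
All entries are then positive and distinct, and their order depends only on $a$. The gradient of $r_w$ is
$$z_i=w_i^2+2w_i\sum_{j:\,x_j<x_i}w_j.$$
For a cursor this reads $z_i=c_i+Z_i\zeta_i$, where $Z_i=2w_iK^{2k}$ and $c_i$ does not depend on $a$. The number $\zeta_i\in[a_i,a_i+2/K^2]$ depends only on $a$. Distinct choices of $a$ thus give distinct gradients.

**The linear relation.** Set $\xi=\zeta+\theta$, where $\theta_q=\theta_{q+1}=0$ and the other entries of $\theta$ are defined backwards by
$$\theta_i+2\zeta_i=\frac K4\,\theta_{i-1}+\frac1{4K}\,\theta_{i+1},\qquad i=q,\dots,2. \tag{B.7}$$
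By induction,
$$|\theta_{i-1}|\le\frac4K\Big(\frac14+2k+1\Big)+\frac1{4K^2}\le\frac14.$$
Hence $|\xi_i-a_i|\le1/3$, as required.

The numbers $E_i=\mu_iZ_i$ satisfy $E_{i+1}=E_i/K^2$. Put $\xi'_i=\sqrt{E_i}\,\xi_i$ and $\zeta'_i=\sqrt{E_i}\,\zeta_i$. Let $T$ be the symmetric matrix with $T_{i,i\pm1}=1/4$ and all other entries zero, so that $\|T\|\le1/2$.

Equations (B.7) state that $(I-T)\xi'+(I+T)\zeta'$ is a multiple of $e_1$. On the cursor coordinates, $x+Wz$ therefore lies on a line that does not depend on $a$, where
$$W=\Sigma(I-T)^{-1}(I+T)\Sigma\succ0,\qquad\Sigma=\operatorname{diag}\big(\sqrt{\mu_i/Z_i}\big).$$
Finally, move each peg $j$ by $-\epsilon z_j$, with $\epsilon>0$ so small that no order or sign changes. Extend $W$ by $\epsilon I$ on the pegs. Lemma A.2 now gives the first assertion.

**The case of SLOPE.** Take $k=1$ and let each $a_i$ range over $\{0,1\}$. Then $z_i=c_i+Z_ia_i$, where $Z_i>0$ is the difference between the weights of the two ranks occupied by the group. Choose the units $\mu_i=\mu K^{-2i}/Z_i$, with $\mu$ small enough to keep the groups apart and positive. The same argument gives the second assertion. ∎

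## Appendix C. Proofs related to perturbed dictionaries

For $d\in\mathcal D$, let $v_d(\tau)$ be the projection of $\tau y$ onto $\{v:A^{\mathsf T}v\in P+\mathbb Rd\}$. It depends only on the restriction of $A$ to $d^\perp$, and is therefore independent of $Ad$. It is nonzero because $0$ is interior to $P$ and $y\ne0$.

If $x$ satisfies (3.1) and is orthogonal to $d$, then $x$ is also normal to $P+\mathbb Rd$ at $z$. Hence
$$\langle d,x\rangle=0\quad\Longrightarrow\quad v(\tau)=v_d(\tau). \tag{C.1}$$

### C.1. Proof of Theorem 5.1

Say that $d$ is *free* at $\tau$ if, near $\tau$, the path $z$ stays in the relative interior of one face, and $d$ is parallel to that face. In that case set
$$c_d=\max\{c:\ z(\tau)+cd\in P\}>0,\qquad\rho_d(\tau)=\frac{|\langle d,\tau\dot z(\tau)\rangle|}{c_d}.$$
Otherwise set $\rho_d(\tau)=0$.

**A tail bound.** Fix $\tau$ and condition on the restriction of $A$ to $d^\perp$. If $d$ is free, then $v=v_d$ near $\tau$ by (C.1). By (3.3), the right derivative satisfies $\|\tau\dot v_d\|_2\le\|v_d\|_2$.

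Let $\omega_1$ be the component of $\Omega d/\|d\|_2$ along $v_d$. Let $\omega_2$ be its component along the part of $\dot v_d$ orthogonal to $v_d$, or an independent standard Gaussian if that part vanishes. These are independent standard Gaussians. For some $\theta$ determined by the conditioning, whenever $d$ is free we have
$$c_d=\frac{\sigma\|v_d\|_2}{\|d\|_2}(\theta-\omega_1),\qquad|\langle d,\tau\dot z\rangle|\le\|v_d\|_2\big(2+\sigma\|d\|_2(|\omega_1|+|\omega_2|)\big).$$
Thus $\rho_d\le3(\sigma^{-1}+|\omega_1|+|\omega_2|)/|\theta-\omega_1|$. Splitting according to the integer part of $|\omega_1|$ gives, for all $u>0$,
$$\mathbb P(\rho_d\ge u)\le\sum_{j\ge0}\frac6u(\sigma^{-1}+j+2)e^{-j^2/2}=O\Big(\frac{1+\sigma^{-1}}u\Big). \tag{C.2}$$

**Detecting breakpoints.** Let $\tau_0$ be a breakpoint. On at least one side of $\tau_0$, the path $z$ runs in the relative interior of a face $G$ while $z(\tau_0)$ lies on the relative boundary of $G$. Let $L$ be the linear space parallel to $G$.

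Consider the grid $\{e^{jh}:j\in\mathbb Z\}$. For small $h$, it has a point $\tau$ on that side with $0<|\tau-\tau_0|\le2h\tau$. Some constraint $\pi$ is active at $z(\tau_0)$ and has slack $g>0$ at $z(\tau)$. By Lemma A.3,
$$g=(\tau_0-\tau)\langle\pi,\dot z\rangle\le2h\sum_{d\in\mathcal D\cap L:\ \langle\pi,d\rangle\ge1}|\langle d,\tau\dot z\rangle|.$$
Each $d$ in this sum is free and has $c_d\le g$. Therefore
$$\sum_{d\in\mathcal D}2h\rho_d(\tau)\ge1. \tag{C.3}$$
For $h$ small enough, distinct breakpoints yield distinct grid points satisfying (C.3).

**Counting.** Write $R_d=2h\rho_d(\tau)$. Since $|\mathcal D|=2n^2$, event (C.3) implies
$$\sum_d\min(1,R_d)\,\mathbf 1[R_d\ge1/(4n^2)]\ge\tfrac12.$$
Integrating (C.2) shows that each term has expectation $O(h(1+\sigma^{-1})\log n)$. By Markov's inequality, (C.3) has probability $O(h(1+\sigma^{-1})n^2\log n)$.

The interval under study contains at most $1+h^{-1}\log(\lambda_2/\lambda_1)$ grid points. Letting $h\to0$ and applying Fatou's lemma proves the theorem. ∎

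### C.2. Proof of Corollary 5.2

We may assume $\|y\|_2=1$. We use the following result of Sankar, Spielman and Teng [17]. If independent $\mathcal N(0,\sigma^2)$ entries are added to any $k\times k$ matrix, its smallest singular value is at most $\epsilon\sigma$ with probability at most $2.35\,\epsilon\sqrt k$. By passing to a square submatrix, the same holds for a rectangular matrix whose smaller dimension is $k$.

Let $G$ be a face of positive dimension, parallel to $L$. Let $E=AL^\perp$, and let $y_G$ be the component of $y$ orthogonal to $E$. While $z(\tau)$ is in the relative interior of $G$, the component of $v(\tau)$ in $E$ is constant and the orthogonal component is $\tau y_G$. If $\dim L^\perp\ge m$, then almost surely $E=\mathbb R^m$ and $v$ is constant there.

By the argument of Appendix C.1, each breakpoint adjoins a face along which $z$ moves. It therefore adjoins a face with $\dim L^\perp<m$ and $\dim L\geq1$.

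Set
$$M=\frac{4(\sqrt n+\sigma\sqrt{mn})}{\varepsilon},\qquad\epsilon=\frac{\varepsilon}{40\sqrt n\,(2n+1)^n}.$$
By Markov's inequality and a union bound, the following hold with probability at least $1-\varepsilon/2$, simultaneously for all such faces.

1. All $\min(m,n)$ singular values of $A$ lie in $[\epsilon\sigma,M]$.
2. For $x\in L^\perp$, the projection of $Ax$ onto $y^\perp$ has norm at least $\epsilon\sigma\|x\|_2$.
3. $\|A^{\mathsf T}y_G\|_2\ge\epsilon\sigma\|y_G\|_2$. Here we use that $y_G$ is independent of $Ad$ for a fixed unit vector $d\in L$.

Write $y=Ax+y_G$ with $x\in L^\perp$. If $\|y_G\|_2\le1/2$, then $\|x\|_2\ge1/(2M)$ and item 2 gives $\|y_G\|_2\ge\epsilon\sigma/(2M)$. This bound is trivial otherwise.

Let $\Pi$ be the projection onto the range of $A$, which contains $E$. At a breakpoint adjoining $G$,
$$1\ge\|z\|_2\ge\epsilon\sigma\|\Pi v\|_2\ge\epsilon\sigma\tau\|\Pi y_G\|_2\ge\frac{\epsilon\sigma\tau}M\|A^{\mathsf T}y_G\|_2\ge\frac{(\epsilon\sigma)^3\tau}{2M^2}.$$
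On the other hand, $x=0$ satisfies (3.1) for all $\tau\le\varphi/(\sqrt nM)$.

All breakpoints therefore lie in a deterministic interval of logarithmic length
$$O\Big(n\log n+\log\frac{m(1+\sigma^{-1})}{\varepsilon\varphi}\Big).$$
Theorem 5.1 and Markov's inequality complete the proof. ∎

### C.3. Proof of Theorem 5.3

Let $d=e_\ell$, $v_d=v_d(1/\lambda)$ and
$$\theta_\ell=\min_q\Big(\sum_{k=1}^q\gamma_k-\sum_{k=1}^{q-1}|A_{\setminus\ell}^{\mathsf T}v_d|_{[k]}\Big).$$
Given $A_{\setminus\ell}$, both $v_d$ and $\theta_\ell$ are fixed, while $a_\ell^{\mathsf T}v_d$ is Gaussian with standard deviation $\sigma\|v_d\|_2$. The event
$$0\le\theta_\ell-|a_\ell^{\mathsf T}v_d|\le\varepsilon\sigma\|v_d\|_2/n$$
thus has probability at most $\varepsilon/n$. With probability at least $1-\varepsilon$, it occurs for no $\ell$.

Suppose then that some minimizer vanishes at $\ell$. By (C.1), $u^\star=\lambda v_d$, and dual feasibility gives $|a_\ell^{\mathsf T}v_d|\le\theta_\ell$. Hence, for every $q$,
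$$|a_\ell^{\mathsf T}u^\star|+\sum_{k=1}^{q-1}|A_{\setminus\ell}^{\mathsf T}u^\star|_{[k]}<\lambda\sum_{k=1}^q\gamma_k-\frac{\varepsilon\sigma\|u^\star\|_2}n.$$
Replacing $u^\star$ by $c$ increases the left-hand side by at most $q\alpha R$. Since $2n\alpha R<\varepsilon\sigma\|u^\star\|_2/n$, test (5.2) passes. ∎

## References

[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang, Improved bounds for the sunflower lemma, *Ann. of Math.* 194 (2021).

[2] N. Amenta and G. M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemp. Math.* 223 (1999).

[3] F. Bach, Structured sparsity-inducing norms through submodular functions, *NeurIPS*, 2010.

[4] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* 35 (2006).

[5] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès, SLOPE: adaptive variable selection via convex optimization, *Ann. Appl. Stat.* 9 (2015).

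[6] H. D. Bondell and B. J. Reich, Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR, *Biometrics* 64 (2008).

[7] M. B. Cohen, C. Musco and J. Pachocki, Online row sampling, *Theory Comput.* 16 (2020).

[8] X. Dupuis and P. Tardivel, The solution path of SLOPE, *AISTATS*, 2024.

[9] L. El Ghaoui, V. Viallon and T. Rabbani, Safe feature elimination in sparse supervised learning, *Pac. J. Optim.* 8 (2012).

[10] C. Elvira and C. Herzet, Safe rules for the identification of zeros in the solutions of the SLOPE problem, arXiv:2110.11784.

[11] J. Katz and L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, *STOC*, 2000.

[12] Y. Li and Y. Singer, The well tempered Lasso, *ICML*, 2018.

[13] J. Mairal and B. Yu, Complexity analysis of the Lasso regularization path, *ICML*, 2012.

[14] E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon, Gap safe screening rules for sparsity enforcing penalties, *J. Mach. Learn. Res.* 18 (2017).

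[15] S. Nomura, An exact solution path algorithm for SLOPE and quasi-spherical OSCAR, arXiv:2010.15511.

[16] A. Postnikov, Permutohedra, associahedra, and beyond, *Int. Math. Res. Not.* (2009).

[17] A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006).

[18] U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, *J. Mach. Learn. Res.* 23 (2022).

[19] D. Sharma, Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms, arXiv:2611.41887.

[20] R. J. Tibshirani and J. Taylor, The solution path of the generalized lasso, *Ann. Statist.* 39 (2011).

[21] J. Wang, P. Wonka and J. Ye, Lasso screening rules via dual polytope projection, *J. Mach. Learn. Res.* 16 (2015).
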